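\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,float}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textit{Proof:\,}}{~$\Box$\medskip}
\newcommand{\rg}[2]{[#1\!:\!#2]}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\lst}{\mathsf{last}}
\newcommand{\ind}[1]{\hspace*{#1em}\hspace*{#1em}}
\floatstyle{plain}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\begin{center}
\textbf{\Large Optimal Reduced Isotonic Regression\\[3pt]
for $L_p$ and Other Convex Losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
A reduced isotonic regression is a best fit to $n$ data points by a
nondecreasing function with at most $b$ steps. Hardwick and Stout showed that
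for $L_2$ it can be found in $\Theta(n+bm)$ time, where $m$ is the number of
steps of the unrestricted isotonic regression. Their algorithm, and its later
accelerations, rely on merging those steps. This fails for other losses, where
one has had to choose between an approximation and a dynamic program quadratic
in $n$. Here we remove the restriction to $L_2$. For arbitrary weighted data
and every $b$, we find an exact solution in $O(n\log n)$ time for $L_1$,
quantile and Huber losses, and, given root finding, for $L_p$ with $p$ any fixed
integer. For completely general convex losses, $O(n\log(b+1))$ evaluations of
interval means and errors suffice. The $L_1$ algorithm is optimal:
$\Omega(n\log n)$ time is needed for every $2\le b\le n/2$, even when $b=2$ and
$m=3$.
\medskip

\noindent\textbf{Keywords}: reduced isotonic regression, step function, median
regression, convex loss, Monge property, lower bound

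\section{Introduction}

When a response is known to rise with an ordered predictor, and little else is
known about it, the natural fit is an isotonic one~\cite{Barlow}. Let
$\rg{i}{j}$ be the set of integers from $i$ to $j$. A function $f$ on
$\rg{1}{n}$ is \textit{isotonic} if $f(1)\le\dots\le f(n)$. Given convex
\textit{losses} $\phi_i:\mathbb R\to\mathbb R$, each attaining its minimum at
some point $y_i$, the \textit{error} of $f$ is
\[ \sum_{i=1}^n\phi_i(f(i)). \]
Weighted $L_p$ regression, $1\le p<\infty$, corresponds to
$\phi_i(v)=w_i|y_i-v|^p$ with $w_i\ge0$. An \textit{isotonic regression} is an
isotonic function of least error. Following~\cite{HS14}, we call the maximal
ranges on which it is constant \textit{pieces}, and denote their number by $m$.

Often $m$ is larger than the user wants. A \textit{$b$-step reduced isotonic
regression}~\cite{SchellSingh,HS14}, $1\le b\le n$, has the least error among
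isotonic functions that take at most $b$ values. We denote this error by
$\opt(b)$.

For $L_2$, Haiminen, Gionis and Laasonen~\cite{Haiminen} showed that no piece
need be split, and obtained a $\Theta(n+bm^2)$ algorithm. Hardwick and
Stout~\cite{HS14} improved this to $\Theta(n+bm)$, using the fact that the errors
of unions of pieces form a Monge matrix. Once the pieces are known, the problem
is 1-dimensional $k$-means clustering~\cite{Wu,Gronlund}, a special case of
finding a cheapest path with a given number of links in a Monge graph. After
improvements by Aggarwal, Schieber and Tokuyama~\cite{AST} and
Schieber~\cite{Schieber}, the recent path algorithm of Chi and
Lian~\cite{ChiLian} brings the $L_2$ time down to $O(n+m\log(b+1))$.

These results do not carry over to other losses. Hardwick and Stout give an
$L_1$ example in which the optimum must split a piece, and once pieces may be
split the errors of steps are no longer Monge. For finite $p\ne2$ they offer a
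variant of Fisher's dynamic program~\cite{Fisher}, which takes $\Theta(bn^2)$
time in addition to computing $\Theta(n^2)$ interval errors, and a faster $L_1$
approximation that keeps the pieces whole~\cite{HS12}. We know of no earlier
subquadratic exact algorithm for general $b$. Chen and Xu~\cite{ChenXu} apply
Monge path algorithms to general piecewise linear unimodal losses, but in their
problem each point chooses its level freely, with no isotonic constraint.

In Section~\ref{sec:costs} we show that, for all convex losses and all data, the
error of a step can be increased in a way that restores the Monge property and
leaves the optimum unchanged. The new costs are not directly available in unit
time, but Section~\ref{sec:path} shows that they can be searched as quickly as if
they were. Combining this with the merging scheme of Chi and Lian, in
Section~\ref{sec:reduced} we obtain an exact deterministic $O(n\log n)$
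algorithm for every $b$, and we prove a matching lower bound for $L_1$.

Arithmetic and comparisons on reals take unit time. The losses may be given in
either of two ways.
\begin{itemize}
\item In the \textit{polynomial case} each $\phi_i$ is given explicitly as a
piecewise polynomial of bounded degree with a bounded number of breakpoints, and
a polynomial of that degree can be minimized over an interval in unit time. For
$L_1$, $L_2$, quantile and Huber losses this needs only arithmetic. For integer
$p\ge3$ it needs roots of polynomials of degree $p-1$, as does finding a single
$L_p$ mean.
\item In the \textit{query case} the losses are arbitrary. An \textit{interval
query} specifies a range of indices and asks for the sum of their losses at a
given $v$, or for a $v$ minimizing that sum (a \textit{mean}). A query counts as
one operation.
\end{itemize}

\section{Step Costs for Arbitrary Data}\label{sec:costs}

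Let $V=[y_{\min},y_{\max}]$ be the smallest interval containing every $y_i$. We
may assume it is not a single point. Clipping an isotonic function to $V$
increases neither its error nor its number of values, so we use only values in
$V$. The \textit{cut} $t\in\rg{0}{n}$ lies between indices $t$ and $t+1$. For
cuts $s\le t$ let
\[ F(s,t,v)=\sum_{s<i\le t}\phi_i(v),\qquad P(t,v)=F(0,t,v), \]
and let $Q(t,v)$ be the right derivative of $P(t,v)$ with respect to $v$. Being
convex, $P(t,\cdot)$ is an integral of $Q(t,\cdot)$. A real function $M$ of two
ordered arguments is \textit{Monge} if
\[ M(i,j)+M(i',j')\le M(i,j')+M(i',j)\qquad\text{whenever } i\le i',\ j\le j'. \]

\subsection{Charging for Cuts}

The usual cost of the step between $s$ and $t$ is $\min_vF(s,t,v)$. For $L_1$
and unweighted values $0,1,0$, the steps $\rg12$ and $\rg23$ cost 2 in total,
while $\rg13$ and $\rg22$ cost 1. This violates the Monge inequality. The step
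$\rg22$ looks free only because its value is incompatible with the data to its
right. We will make it pay for that. Define
\[ \alpha(s,v)=\max_{0\le r\le s}Q(r,v),\qquad \beta(t,v)=\max_{t\le r\le n}Q(r,v), \]
and the \textit{charges}
\[
\lft(s,v)=\int_v^{y_{\max}}\!\bigl(\alpha(s,\xi)-Q(s,\xi)\bigr)\,d\xi,\qquad
\rgt(t,v)=\int_{y_{\min}}^v\!\bigl(\beta(t,\xi)-Q(t,\xi)\bigr)\,d\xi .
\]
Both are nonnegative, and $\lft(0,v)=\rgt(n,v)=0$. One may think of $\lft(s,v)$
as the harm done to the isotonic regression of $\rg1s$ by a ceiling at $v$, and
of $\rgt(t,v)$ as the harm done to that of $\rg{t+1}{n}$ by a floor at $v$.

Put $A(s,v)=\lft(s,v)-P(s,v)$ and $B(t,v)=\rgt(t,v)+P(t,v)$. For $s\le t$,
\begin{equation}\label{eq:sum}
A(s,v)+B(t,v)=\lft(s,v)+F(s,t,v)+\rgt(t,v)\ \ge\ F(s,t,v).
\end{equation}
The function $A(s,\cdot)$ is an integral of $-\alpha(s,\cdot)$, and $B(t,\cdot)$
is an integral of $\beta(t,\cdot)$. These integrands are nonincreasing in $s$
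and $t$, respectively, so $A$ and $B$ are Monge. For any two cuts and any closed
interval $I\subseteq V$ define
\[ E_I(s,t)=\min_{v\in I}\ \bigl(A(s,v)+B(t,v)\bigr). \]
Our new step cost is $E=E_V$. In the example, the cost of $\rg22$ rises to 1 and
the other three costs do not change.

\begin{proposition}\label{prop:monge}
If $s\le s'$, $t\le t'$, $\min I\le\min I'$ and $\max I\le\max I'$, then
\[ E_I(s,t)+E_{I'}(s',t')\le E_I(s,t')+E_{I'}(s',t). \]
In particular, $E$ is Monge.
\end{proposition}
\begin{proof}
The right side equals $A(s,v)+B(t',v)+A(s',v')+B(t,v')$ for some $v\in I$ and
$v'\in I'$. If $v\le v'$ then, as $B$ is Monge, this is at least
$A(s,v)+B(t,v)+A(s',v')+B(t',v')$. If $v>v'$ then both lie in $I\cap I'$ and, as
$A$ is Monge, it is at least $A(s,v')+B(t,v')+A(s',v)+B(t',v)$. Either expression
is at least the left side.
\end{proof}

Next we show that well-placed cuts are never charged. The proof uses the known
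fact that, for convex losses, the cut between two consecutive levels can be
optimized independently of the other cuts~\cite{HQ,StoutPart}.

\begin{proposition}\label{prop:free}
If $f$ is isotonic with values $v_1<\dots<v_k$ in $V$, then there are cuts
$0=t_0\le\dots\le t_k=n$ such that $\sum_{j=1}^kE(t_{j-1},t_j)$ is at most the
error of $f$.
\end{proposition}
\begin{proof}
For $1\le j<k$ let $\Delta_j(t)=P(t,v_{j+1})-P(t,v_j)$. For any cuts
$0=t_0\le\dots\le t_k=n$,
\begin{equation}\label{eq:tele}
\sum_{j=1}^kF(t_{j-1},t_j,v_j)=P(n,v_k)-\sum_{j=1}^{k-1}\Delta_j(t_j).
\end{equation}
Choose $t_j$ to be the largest maximizer of $\Delta_j$ on $\rg0n$.

For $r<t_j$ we have $F(r,t_j,v_{j+1})\ge F(r,t_j,v_j)$, so by convexity
$F(r,t_j,\cdot)$ is nondecreasing on $[v_{j+1},\infty)$. This has two
consequences. First, $Q(t_j,\xi)\ge Q(r,\xi)$ for $\xi\ge v_{j+1}$, so
$\lft(t_j,v_{j+1})=0$. Second, if $j+1<k$ then
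$\Delta_{j+1}(t_j)\ge\Delta_{j+1}(r)$, so $t_{j+1}\ge t_j$.

For $r>t_j$ we have $F(t_j,r,v_{j+1})\le F(t_j,r,v_j)$, so $F(t_j,r,\cdot)$ is
nonincreasing on $(-\infty,v_j]$, and hence $\rgt(t_j,v_j)=0$.

Thus the chosen cuts are in order, and $E(t_{j-1},t_j)\le F(t_{j-1},t_j,v_j)$ for
every $j$. They minimize~(\ref{eq:tele}), whose value at the cuts of $f$ is the
error of $f$.
\end{proof}

\subsection{Tabulating the Charges}

The charges obey the recurrence that underlies dynamic programming for isotonic
regression of prefixes~\cite{Rote,StoutUni}. For $s\ge1$ let
$G_s(v)=\lft(s-1,v)+\phi_s(v)$. This is an integral of
\[ Q(s,v)-\alpha(s-1,v)=\min_{r<s}\ \bigl(Q(s,v)-Q(r,v)\bigr), \]
which is nondecreasing in $v$, so $G_s$ is convex. Let $h_s$ be any minimizer of
$G_s$ on $V$. In the interior of $V$ the integrand is $\le0$ below $h_s$ and
$\ge0$ above it. Therefore
\begin{equation}\label{eq:alpha}
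\alpha(s,v)=\alpha(s-1,v)\ \text{ if } v<h_s,\qquad
\alpha(s,v)=Q(s,v)\ \text{ if } v>h_s,
\end{equation}
and integrating gives
\begin{equation}\label{eq:rec}
\lft(s,v)=G_s(\min\{v,h_s\})-G_s(h_s).
\end{equation}

We need all $n+1$ of these functions at once. A \textit{formula} is a vector of
bounded length specifying a function on an interval. In the polynomial case it
is a vector of coefficients. In the query case it is a pair $(r,\gamma)$, which
stands for $F(r,s,v)+\gamma$ when used for $\lft(s,v)$ or $G_s(v)$, and for
$F(t,r,v)+\gamma$ when used for $\rgt(t,v)$. Vectors are added coordinatewise in
both cases.

A \textit{description} of a function on $V$ consists of a \textit{base} vector
and a list of \textit{knots}. Each knot has a \textit{jump} vector and a position
in $V$, and positions are nondecreasing along the list. For every initial segment
of the list, the base plus the jumps in the segment must be a formula valid on
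the closed interval from the segment's last knot (or $y_{\min}$) to the following
knot (or $y_{\max}$).

A \textit{table} for a family of functions indexed by cuts has one base per cut
and a single list of $O(n)$ knots, each \textit{live} for a range of consecutive
cuts. The base of a cut, together with the knots live at it, must describe that
cut's function.

\begin{algorithm}
\sf
\ind0 base = top = formula for the zero function; no knots are live\\
\ind0 for $s=1$ to $n$\\
\ind1 polynomial case only: add the description of $\phi_s$, updating base and top\\
\ind1 $z'=y_{\max}$\\
\ind1 loop\\
\ind2 $z$ = position of the last live knot, or $y_{\min}$ if there is none\\
\ind2 $h_s$ = a minimizer of $G_s$ on $[z,z']$, found from top\\
\ind2 if $h_s>z$ or no knot is live then exit loop\\
\ind2 delete the last live knot; subtract its jump from top; $z'=z$\\
\ind1 end loop\\
\ind1 subtract $G_s(h_s)$ from the constant terms of base and top\\
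\ind1 create a knot at $h_s$ whose jump turns top into the formula for zero; update top\\
\ind1 record base as the base of cut $s$\\
\ind0 end for
\caption{Building the table for $\lft$. In the query case the formula for zero
at cut $s$ is $(s,0)$.}\label{alg:table}
\hrulefill
\end{algorithm}

\begin{proposition}\label{prop:table}
Minimizers $h_1,\dots,h_n$ and tables for $\lft$, $\rgt$ and, in the polynomial
case, $P$ can be found in $O(n\log n)$ time, with $O(n)$ interval queries.
\end{proposition}
\begin{proof}
Algorithm~\ref{alg:table} orders knots by position, breaking ties by time of
creation, and keeps the live ones in a heap. The vector \textsf{top} is the base
plus all live jumps.

Suppose $\lft(s-1,\cdot)$ is described when iteration $s$ begins. In the
polynomial case, adding the bases and merging the lists of two descriptions gives
a description of the sum, so the first line produces one of $G_s$. In the query
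case the old description is already one of $G_s$, and a minimizer on $[z,z']$ is
obtained by clipping a mean.

Throughout the inner loop, \textsf{top} is valid on $[z,z']$ and, by convexity,
$G_s$ is nondecreasing on $[z',y_{\max}]$. On exit, then, $h_s$ minimizes $G_s$
on $[z,y_{\max}]$, and either $h_s>z$ or $z=y_{\min}$. By convexity it minimizes
$G_s$ on $V$. The remaining lines carry out~(\ref{eq:rec}).

Each iteration creates $O(1)$ knots and each knot is deleted at most once, which
gives the bounds. A knot created and deleted in the same iteration is discarded.
The table for $\rgt$ is built in the same way with the orders of both indices and
values reversed. Reversing its list, negating its jumps and using \textsf{top}
as the base puts it in the required form. The table for $P$ has the knots of each
$\phi_i$, live for cuts $\rg in$.
\end{proof}

\subsection{Regressions as Paths}

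Cuts and knots will be placed in a single order by laying them along the graph of
the unrestricted regression. Set $h_0=y_{\min}$ and
\[ \tau(v)=\max\{r:h_r\le v\},\qquad \theta_t=\min_{t\le r\le n}h_r,\qquad
   \theta_{n+1}=y_{\max}. \]
For every cut $t$, $\tau(v)\ge t$ iff $v\ge\theta_t$. By~(\ref{eq:alpha}), for
all but finitely many $v\in V$,
\begin{equation}\label{eq:tau}
Q(\tau(v),v)=\alpha(n,v)=\max_rQ(r,v).
\end{equation}

Form a list containing $(t,\theta_t)$ for each cut $t$, the pair $(n,y_{\max})$,
and a separate copy of $(\tau(z),z)$ for each knot of each table, where $z$ is
the knot's position. Every pair $(t,z)$ in the list has
$\theta_t\le z\le\theta_{t+1}$. Hence the list can be sorted so that both
coordinates are nondecreasing, with each table's knots in their own order. Call
the result $(c_0,z_0),\dots,(c_N,z_N)$, and call its indices \textit{sites}. Then
$c_0=0$, $c_N=n$, and $n\le N=O(n)$.

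A \textit{path} with $k$ \textit{links} is a sequence of sites
$x_0\le\dots\le x_k$. Its cost is $\sum_{g=1}^kW(x_{g-1},x_g)$, where
$W(i,j)=E(c_i,c_j)$. By Proposition~\ref{prop:monge}, $W$ is Monge.
By~(\ref{eq:sum}), $W(i,i)\ge0$, and taking $v=y_{\min}$ shows that $W(0,0)=0$.

\begin{theorem}\label{thm:paths}
For sites $i\le j$, the minimum defining $W(i,j)$ is attained at some
$v\in[z_i,z_j]$. A cheapest $b$-link path from $0$ to $N$ costs $\opt(b)$, and
assigning such a $v$ to $\rg{c_i+1}{c_j}$ for each of its links $(i,j)$ gives a
$b$-step reduced isotonic regression.
\end{theorem}
\begin{proof}
The function $A(c_i,\cdot)+B(c_j,\cdot)$ is an integral of
$\beta(c_j,\cdot)-\alpha(c_i,\cdot)$. Consider a $v$ satisfying~(\ref{eq:tau}).
If $v<z_i$ then $\tau(v)\le c_i$, so $\alpha(c_i,v)=\max_rQ(r,v)$ and the
integrand is $\le0$. If $v>z_j$ then $\tau(v)\ge c_j$, so
$\beta(c_j,v)=\max_rQ(r,v)$ and the integrand is $\ge0$. This proves the first
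claim.

It follows that the values assigned along any $b$-link path from $0$ to $N$ are
nondecreasing. They define an isotonic function with at most $b$ values, and
by~(\ref{eq:sum}) its error is at most the cost of the path.

Conversely, apply Proposition~\ref{prop:free} to a $b$-step reduced isotonic
regression. Represent each cut by a fixed site having that cut, using sites $0$
and $N$ for cuts $0$ and $n$, and pad with links $(0,0)$. This gives a $b$-link
path of cost at most $\opt(b)$.
\end{proof}

\section{Finding a Cheapest Path}\label{sec:path}

Algorithms for Monge paths assume that a link's cost is available in unit time,
whereas a value of $W$ is a minimum of a function that may have $\Theta(n)$
knots. Even logarithmic time per link would leave an extra logarithmic factor.
Section~\ref{sec:local} shows how to do one layer of dynamic programming in
linear time nonetheless, and Section~\ref{sec:inter} uses only such layers.
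Together they prove the following.

\begin{theorem}\label{thm:fast}
After $O(n\log n)$ preprocessing time, Algorithm~\ref{alg:merge} finds a cheapest
$b$-link path from $0$ to $N$ in $O(n\log(b+1))$ time.
\end{theorem}

\subsection{Using Locality}\label{sec:local}

We store the tables as \textit{marks} in the grid $\rg0N\times\rg0N$. Suppose the
knot at site $q$ is live for cuts $\rg s{s'}$. Put a mark carrying its jump at
$(i,q)$, where $i$ is the first site with cut $s$. If $s'<n$, put a mark carrying
the negated jump at $(i',q)$, where $i'$ is the first site with cut $s'+1$.

Let $S(i,q)$ be the sum of the marks in $\rg0i\times\rg0q$, kept separately for
each table. Adding the bases of cut $c_i$ gives formulas valid on
$Z_q=[z_q,z_{q+1}]$, where $z_{N+1}=z_N$. Thus $S(i,q)$ determines $A(c_i,\cdot)$
and $B(c_i,\cdot)$ on $Z_q$. Moreover, $S(i,q)$ and $S(j,q)$ give
$E_{Z_q}(c_i,c_j)$, and a value attaining it, in constant time. In the polynomial
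case we minimize a polynomial. In the query case we minimize a constant plus
$P(r',v)-P(r,v)$ for known $r,r'$. If $r<r'$ we clip a mean, and otherwise the
function is concave and we try both ends of $Z_q$.

Storing a Monge matrix by such sums, and obtaining an entry from a neighboring
one, are established techniques; see Gawrychowski, Gorbachev and
Kociumaka~\cite{GGK}. We need longer moves, and will use a range tree to make
their cost grow only slowly with their length.

For each dyadic range $J=\rg{g2^\ell+1}{(g+1)2^\ell}\subseteq\rg1N$, its
\textit{strip} lists the marks whose first coordinate is in $J$, sorted by second
coordinate, with prefix sums. The difference $S(\max J,q)-S(\min J-1,q)$ is one
of these prefix sums, so \textit{crossing} the strip requires only locating $q$
in the list. The location of $q=\max J$ is stored as the strip's \textit{home}.
We build the same structure with the coordinates exchanged, and store $S(j,j)$
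for every $j$. By bottom-up merging, all of this takes $O(N\log N)$ time and
space.

Now fix sites $a\le a'$ and let $d=a'-a+1$. Starting at $(a,a)$, we move within
the square $\rg a{a'}^2$, one coordinate at a time, maintaining $S$. The square
contains at most $2d$ marks, since at most two marks share a second coordinate.
For a range $J$ of the moving coordinate, let $\kappa(J)$ be $|J|$ plus the number
of marks in the square having that coordinate in $J$. Over disjoint ranges,
$\kappa$ sums to at most $3d$. Lists are searched by doubling, which takes
$O(\log(\delta+2))$ time when the answer is $\delta$ places from the start. The
following bounds hold for either coordinate.
\begin{enumerate}
\item[a)] \textit{Any $k$ moves of one coordinate, all increasing it, take
$O(k+\sqrt{kd})$ time.}

A move over a nonempty range $J$ crosses $O(\log(|J|+1))$ strips. Search each
from its home. Only marks in the square lie between the home and the answer, so
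the move takes $O(\log^2(\kappa(J)+1))=O(\sqrt{\kappa(J)})$ time. The ranges of
the moves are disjoint, and the Cauchy--Schwarz inequality gives the bound.

\item[b)] \textit{Any $k$ crossings of strips of width $2^\ell$, in either
direction, take $O(k+\sqrt{kd}+d/2^\ell)$ time if the other coordinate never
decreases.}

Give each of the $O(d/2^\ell)$ strips a pointer, initially at its home, and start
each search where the strip's previous search ended. After the first search the
pointer only advances, so in strip $J$ it travels at most $2\kappa(J)$ places.
The total travel is at most $6d$. A search that travels $\delta$ places takes
$O(1+\sqrt\delta)$ time, and Cauchy--Schwarz applies again.
\end{enumerate}
These are the only kinds of movement that the SMAWK matrix searching
algorithm~\cite{SMAWK} needs.

\begin{proposition}\label{prop:smawk}
Let $M$ be a Monge matrix with rows $\rg a{a'}$ and $O(d)$ columns, where the
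columns have nondecreasing labels in $\rg a{a'}$. Suppose the entry in row $i$ of
a column labeled $j$ can be computed in constant time from $S(i,j)$. Then the
leftmost minima of all rows can be found in $O(d)$ time. The same holds with
$S(j,i)$ in place of $S(i,j)$.
\end{proposition}
\begin{proof}
For $0\le\ell\le L=\lfloor\log_2d\rfloor$, let $R_\ell$ be the set of rows
divisible by $2^\ell$, so $1\le|R_\ell|\le2d/2^\ell$. Starting with the set
$C_{-1}$ of all columns, SMAWK computes sets $C_\ell\subseteq C_{\ell-1}$ such
that $|C_\ell|\le|R_\ell|$ and $C_\ell$ contains the leftmost minimum of every row
in $R_\ell$.

It does so by scanning $C_{\ell-1}$ from left to right with a stack. The $g$th
column on the stack is stored with its entry in the $g$th row of $R_\ell$. While
the new column is strictly smaller than the top column in the top column's row,
the stack is popped. The new column is then pushed unless the stack has height
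$|R_\ell|$. The final stack is $C_\ell$. This evaluates $k=O(d/2^\ell)$ entries.
Their columns never decrease, and successive entries lie in the same row or in
adjacent rows of $R_\ell$. So a) covers the column moves and b) covers the row
moves.

The at most two rows of $R_L$ are solved directly on $C_L$, at $O(\sqrt d)$ time
per entry. Then, for $\ell=L-1,\dots,0$, each row of $R_\ell\setminus R_{\ell+1}$
is solved by scanning $C_\ell$ between the minima of the neighboring rows in
$R_{\ell+1}$, using an end of $C_\ell$ if a neighbor is missing. Taking these rows
in order evaluates $k=O(d/2^\ell)$ entries with both coordinates nondecreasing,
so a) covers all moves.

Start each scan at $(a,a)$, reaching its first entry in $O(\sqrt d)$ time. Level
$\ell$ then takes $O(d/2^{\ell/2})$ time, and the sum over all levels is $O(d)$.
\end{proof}

Two such searches carry out one layer of dynamic programming. The first matches
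starting cuts to values, and the second matches values to ending cuts.

\begin{proposition}\label{prop:layer}
Given a range $K\subseteq\rg a{a'}$ and numbers $D(i)$, $i\in K$, in $O(d)$ time
one can find $\min_{i\in K}\bigl(D(i)+W(i,j)\bigr)$, and a minimizing $i$, for
every $j\in\rg{\max K}{a'}$. In the same time one can find a value in
$[z_a,z_{a'}]$ attaining $W(a,a')$.
\end{proposition}
\begin{proof}
If $a=a'$ then $z_a$ attains $W(a,a)$, and we use $S(a,a)$. So suppose $a<a'$.

Let $\sigma(v)$ be the smallest $i\in K$ minimizing $D(i)+A(c_i,v)$. It is
nondecreasing in $v$ because $A$ is Monge. Proposition~\ref{prop:smawk}, applied
to the matrix with entry $D(i)+A(c_i,z_q)$ in row $q$ and column $i$, gives
$\sigma(z_q)$ for all $q\in\rg a{a'}$.

List the pairs $(i,q)$ with $a\le q<a'$ and $\sigma(z_q)\le i\le\sigma(z_{q+1})$,
ordered by $q$ and then by $i$. There are at most $2d$ of them and both
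coordinates are nondecreasing, so by a) all their sums $S(i,q)$ can be computed
and stored in $O(d)$ time. Form a second matrix whose columns are these pairs,
labeled by $q$, with entry
\[ D(i)+E_{Z_q}(c_i,c_j) \]
in row $j\in\rg a{a'}$. It is Monge by Proposition~\ref{prop:monge}, and an entry
is computable in constant time from $S(j,q)$. Hence its row minima take $O(d)$
time.

For every $v\in Z_q$, $a\le q<a'$, the pair $(\sigma(v),q)$ is a column. So the
minimum of row $j$ is the minimum of $D(i)+A(c_i,v)+B(c_j,v)$ over all $i\in K$
and $v\in[z_a,z_{a'}]$. For $j\ge\max K$, Theorem~\ref{thm:paths} shows that this
is the required value. The minimizing entry supplies both $i$ and $v$. Taking
$K=\{a\}$ and $j=a'$ gives the last claim.
\end{proof}

\subsection{Using Interleaving}\label{sec:inter}

The plan of this section is due to Chi and Lian~\cite{ChiLian}: force the path
through evenly spaced sites, release half of them in each round, and repair the
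number of links greedily. The exchange arguments behind it go back
to~\cite{SMAWK,BLP,AST}. Their algorithm also calls an unrestricted shortest path
routine, to which Proposition~\ref{prop:layer} does not directly apply. We
therefore give a version, with proofs, in which merging too is done by layers.

A \textit{block} is a range of sites $\rg a{a'}$ with \textit{length} $a'-a\ge1$.
Its paths run from $a$ to $a'$, and $e(k)$ is the least cost of one with $k\ge1$
links. For $\lambda\ge0$, the \textit{$\lambda$-cost} of a path is its cost plus
$\lambda$ times its number of links. A path of least $\lambda$-cost in its block
is \textit{$\lambda$-optimal}. Since $W(i,i)\ge0$, such a path exists, and if
$\lambda>0$ it repeats no site.

Let $X$ and $U$ be paths with equally many links and arbitrary ends. Their
coordinatewise minimum and maximum are paths. Applying the Monge inequality link
by link shows that these two together cost no more than $X$ and $U$ together. We
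call this \textit{uncrossing}. Suppose further that $X$ is cheapest for its ends
and its number of links, a property inherited by subpaths. If both ends of $U$
are at most the corresponding ends of $X$, then the maximum has the ends of $X$.
So the minimum, which has the ends of $U$, costs no more than $U$. Replacing $U$
by it is \textit{lowering $U$ to $X$}. \textit{Raising $U$ to $X$} is the
symmetric operation.

A path \textit{interleaves} $X=(x_0,\dots,x_k)$ if it has the same ends and its
interior consists of one site from each of the ranges
$\rg{x_0}{x_1},\dots,\rg{x_{k-1}}{x_k}$, in order, except that the first range,
the last range, or both may be skipped. It has $k-1$, $k$ or $k+1$ links. For
each choice of skipped ranges, a cheapest interleaving path is found by dynamic
programming, with $\{x_0\}$, the remaining ranges, and $\{x_k\}$ as layers. Two
consecutive layers span at most two of the ranges, so by
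Proposition~\ref{prop:layer} the total time is $O(k+x_k-x_0)$.

\begin{proposition}\label{prop:inter}
\textup{(i)} In any block, $2e(k)\le e(k-1)+e(k+1)$ for $k\ge2$.

\noindent\textup{(ii)} A cheapest $k$-link path of a block is interleaved by a
cheapest $(k+1)$-link path and, if $k\ge2$, by a cheapest $(k-1)$-link path.

\noindent\textup{(iii)} The concatenation of $\lambda$-optimal paths of
$\rg a{a'}$ and $\rg{a'}{a''}$ is interleaved by a $\lambda$-optimal path of
$\rg a{a''}$.
\end{proposition}
\begin{proof}
(i) Let $X$ and $U$ be cheapest with $k-1$ and $k+1$ links. Uncross $X$ with
$(u_1,\dots,u_k)$, append $u_{k+1}$ to the minimum, and prepend $u_0$ to the
maximum. Both results are $k$-link paths of the block.

(ii) Let $X$ be the given path. If $U$ is cheapest with $k+1$ links, lower
$(u_0,\dots,u_k)$ to $X$ and then raise $(u_1,\dots,u_{k+1})$ to $X$. Afterwards
$x_{g-1}\le u_g\le x_g$ for $1\le g\le k$. If $U$ is cheapest with $k-1$ links,
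lower it to $(x_1,\dots,x_k)$ and then raise it to $(x_0,\dots,x_{k-1})$.
Afterwards $x_g\le u_g\le x_{g+1}$.

(iii) Let $X=(x_0,\dots,x_k)$ be the given path of $\rg a{a'}$. Take a
$\lambda$-optimal path of $\rg a{a''}$, and a prefix $U=(u_0,\dots,u_l)$ of it
whose last link \textit{straddles} $a'$, meaning $u_{l-1}\le a'\le u_l$. We first
arrange that $l\in\{k,k+1\}$.
\begin{itemize}
\item If $l>k+1$, uncross $X$ with $(u_{l-1-k},\dots,u_{l-1})$. Let $U'$ be the
minimum followed by $u_l$, and let $X'$ be $(u_0,\dots,u_{l-1-k})$ continued by
the maximum.
\item If $l<k$, uncross $U$ with $(x_{k-l},\dots,x_k)$. Let $X'$ be the minimum,
and let $U'$ be $(x_0,\dots,x_{k-l})$ continued by the maximum.
\end{itemize}
In both cases $X'$ runs from $a$ to $a'$, while $U'$ runs from $a$ to $u_l$, has
$k$ or $k+1$ links, and ends with a straddling link. The total number of links is
unchanged and the total cost has not grown. Since $X$ is $\lambda$-optimal, the
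$\lambda$-cost of $U'$ is at most that of $U$, so $U'$ may replace $U$.

Now let $\delta=k+1-l\in\{0,1\}$. Lower $(u_0,\dots,u_{l-1})$ to
$(x_\delta,\dots,x_k)$, and then raise $(u_{1-\delta},\dots,u_l)$ to $X$. This
gives $x_{g+\delta-1}\le u_g\le x_{g+\delta}$ for $1\le g\le l-1$. Thus
$u_1,\dots,u_{l-1}$ supply one site from each range of $X$ except perhaps the
first, and the last link still straddles $a'$.

Finally, apply the mirror image of this argument to the suffix beginning at
$u_{l-1}$ and the given path of $\rg{a'}{a''}$. This leaves $u_0,\dots,u_{l-1}$
unchanged, and the later interior sites then supply one site from each range of
the second path except perhaps the last.
\end{proof}

For a block holding a cheapest $k$-link path, let $\nxt=e(k)-e(k+1)$ and
$\lst=e(k-1)-e(k)$, with $\lst=\infty$ if $k=1$. By part~(i), the path is
$\lambda$-optimal iff
\begin{equation}\label{eq:inv}
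\nxt\le\lambda\le\lst .
\end{equation}
When Algorithm~\ref{alg:merge} has $\nu$ blocks, their ends are the sites
$\lfloor gN/\nu\rfloor$, $g\in\rg0\nu$. The total number of links in their paths
is denoted by $T$.

\begin{algorithm}
\sf
\ind0 $\nu=2^{\lfloor\log_2b\rfloor}$; give each of the $\nu$ blocks its 1-link path\\
\ind0 $\lambda$ = maximum of 0 and all $\nxt$ values\\
\ind0 loop\\
\ind1 while $T>b$\\
\ind2 choose a block with smallest $\lst$; $\lambda=\lst$\\
\ind2 give it a cheapest path with one link fewer\\
\ind1 while $T<b$ and $\lambda>0$\\
\ind2 choose a block with largest $\nxt$; $\lambda=\max\{\nxt,0\}$\\
\ind2 if $\lambda>0$ then give it a cheapest path with one link more\\
\ind1 if $\nu=1$ then return the path, preceded by $b-T$ links $(0,0)$\\
\ind1 $\nu=\nu/2$; merge the blocks in pairs\\
\ind1 give each new block a $\lambda$-optimal path that interleaves its two old paths, concatenated\\
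\ind0 end loop
\caption{Cheapest $b$-link path, following the merging scheme of Chi and Lian}
\label{alg:merge}
\hrulefill
\end{algorithm}

\medskip\noindent\textit{Proof of Theorem~\ref{thm:fast}:\,}
Every block's path is always $\lambda$-optimal. This holds initially
by~(\ref{eq:inv}), and after merging by Proposition~\ref{prop:inter}(iii). The
first while loop increases $\lambda$ only as far as the smallest $\lst$, and the
second decreases it no further than the largest $\nxt$, so~(\ref{eq:inv}) is
preserved. When a path is then replaced, the old and new paths have the same
$\lambda$-cost. The first loop can always proceed, since $T>b\ge\nu$ implies that
some path has two or more links.

After the two loops, $T\le b$ and $\lambda(b-T)=0$. Suppose one block remains and
its path costs $C$. By $\lambda$-optimality, every $b$-link path costs at least
$C+\lambda(T-b)=C$. Padding is free, so the answer is correct.

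For the time, note that a path always has fewer links than twice the length of
its block. This holds initially. It survives merging, which adds at most one
link, and a path lengthened by the second loop repeats no site because
$\lambda>0$. By Proposition~\ref{prop:inter}, then, it takes $O(N/\nu)$ time to
merge two paths, or to replace one path and recompute its $\nxt$ and $\lst$.

A round with $\nu$ blocks has at most $\nu$ iterations of the while loops. In the
first round this holds because $0\le b-T<\nu$. In later rounds, merging has
changed $T$ by at most $\nu$, and before merging either $T=b$, or else $T<b$ and
$\lambda=0$, in which case the second loop does not run. With heaps for $\nxt$
and $\lst$, a round takes $O(N+\nu\log(\nu+1))$ time. There are
$1+\lfloor\log_2b\rfloor$ rounds and $\nu$ halves each time, so the total is
$O(N\log(b+1))$.~$\Box$

\section{Reduced Isotonic Regression}\label{sec:reduced}

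The complete algorithm builds the tables, sites and strips, and runs
Algorithm~\ref{alg:merge}. It then applies the last claim of
Proposition~\ref{prop:layer} to each link to obtain the regression values, in
$O(N)$ time altogether. Theorem~\ref{thm:paths} shows that the result is optimal.
Preprocessing makes only $O(n)$ interval queries, so Theorem~\ref{thm:fast}
yields our main result.

\begin{theorem}\label{thm:main}
Given $n$ convex losses and any $b\in\rg1n$, a $b$-step reduced isotonic
regression can be found deterministically in $O(n\log n)$ time in the polynomial
case. This includes weighted $L_p$ for every fixed integer $p\ge1$, and weighted
quantile and Huber losses. For arbitrary convex losses, one can be found with
$O(n\log(b+1))$ interval queries and $O(n\log n)$ additional time.~$\Box$
\end{theorem}

In view of the $\Theta(n+bm)$ bound for $L_2$, one might expect the factor of
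$\log n$ to disappear when $b$ and $m$ are small. For $L_1$ it does not. We use
Ben-Or's theorem~\cite{BenOr}: an algebraic computation tree deciding membership
in a subset of $\mathbb R^k$ with $C$ connected components has depth
$\Omega(\log C)-O(k)$. Our $L_1$ algorithm lies in this model, since it only
compares the data and does arithmetic on it.

\begin{theorem}\label{thm:lower}
For $2\le b\le n/2$, the worst-case complexity of $L_1$ $b$-step reduced isotonic
regression in the algebraic computation tree model is $\Theta(n\log n)$. The
lower bound holds for unweighted data with $m=b+1$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Let $k=\lfloor n/48\rfloor$, which we may assume is
positive. Given $\xi_1,\dots,\xi_k\in[0,k]$, put
\[ H(u)=\sum_{i=1}^k|\xi_i-u|,\qquad H_0(u)=\sum_{i=1}^k|i-u|. \]
Form three consecutive groups of unweighted values:
\begin{enumerate}
\item $\xi_1,\dots,\xi_k$, followed by $4k$ zeros;
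\item $4k$ copies of $7k/2$, then $k$ zeros, then a pair of copies of $3k+i/2$
for each of $i=1,\dots,k$;
\item $n-12k-(b-2)\ge12k$ copies of $6k$.
\end{enumerate}
We claim that for these values
\begin{equation}\label{eq:lb}
\opt(2)=20k^2+\min_{0\le u\le k}\bigl(H(u)-H_0(u)\bigr).
\end{equation}

Consider a function equal to $u$ before some cut and to $v$ after it, with
$0\le u\le v\le6k$. None of the following changes, made in order, increases its
error.
\begin{itemize}
\item If the cut is past the start of group 3, move it back there. Then raise $v$
to $6k$; group 3 makes up at least half of the second step.
\item If $u>k$, lower it to $k$. In every prefix of the first two groups at least
half of the values are at most $k$.
\item If the cut precedes the last zero, move it to just after that zero. Each
value at most $k$ that is passed saves at least $4k$, and each of the $4k$ copies
of $7k/2$ costs at most $k$. If any such copy is passed, so are all $k$ zeros of
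group 2.
\end{itemize}
The values up to the last zero now contribute $H(u)+14k^2+ku$. Pair $i$
contributes at least
\[ 2\min\{3k+i/2-u,\ 3k-i/2\}=6k-u-|i-u|, \]
with equality for every $i$ when exactly $\lfloor u\rfloor$ pairs precede the
cut. Summing proves~(\ref{eq:lb}). In particular, $\opt(2)\le21k^2$.

Now append the values $100k^2j$, $j=1,\dots,b-2$, bringing the length to $n$. A
step containing one of these and any other point has error greater than $21k^2$.
So each takes a step of its own, and $\opt(b)$ for the full data is the right
side of~(\ref{eq:lb}).

To count pieces, note that the value on a piece is a median of its data. Every
suffix of group 1 has a strict majority of zeros, the group's least value. Every
prefix of group 2 has a strict majority of $7k/2$, the group's greatest value.
Hence the isotonic regressions of the separate groups are the constants $0$,
$7k/2$ and $6k$. These and the appended values are increasing, so together they
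form the unrestricted regression, and $m=b+1$.

Accept $(\xi_1,\dots,\xi_k)\in\mathbb R^k$ iff it lies in $[0,k]^k$,
$\int_0^kH=\int_0^kH_0$, and $\opt(b)\ge20k^2$. Since
$\int_0^k|\xi-u|\,du=(\xi^2+(k-\xi)^2)/2$, this test needs one regression and
$O(n)$ other operations. By~(\ref{eq:lb}) and continuity, a point of $[0,k]^k$ is
accepted iff $H=H_0$ on $[0,k]$. In that case the changes of slope show that each
of $1,\dots,k-1$ occurs exactly once among the $\xi_i$, and $H(0)=H_0(0)$ shows
that the remaining value is $k$. The accepted set therefore consists of the $k!$
permutations of $(1,\dots,k)$. By Ben-Or's theorem the test, and hence the
regression, takes $\Omega(n\log n)$ time.
\end{proof}

\section{Final Comments}

Fast exact reduced isotonic regression does not depend on keeping pieces whole.
For any convex losses, charging each step for its conflict with the rest of the
data supplies the Monge property, and the dynamic program quadratic in $n$ can be
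replaced by one taking $O(n\log n)$ operations. What is special about $L_2$ is
that a piece can be summarized by a single point. Theorem~\ref{thm:lower} shows
that for $L_1$ no bound of the form $O(n)$ plus a function of $b$ and $m$ is
possible. For $L_2$ itself we claim no improvement on the $O(n+m\log(b+1))$ bound
that follows from~\cite{ChiLian}.

The method also helps in choosing $b$. By Theorem~\ref{thm:paths} and
Proposition~\ref{prop:inter}(i), $\opt(b)$ is a convex function of $b$ for all
convex losses and all data. Once an extra step fails to save a given amount, no
later step will save that much. Applying Proposition~\ref{prop:inter}(ii) to the
block $\rg0N$ produces the regressions with $1,2,\dots,b$ steps in turn, in
$O(n\log n+bn)$ total time.

For nonintegral $p$, answering an interval query directly requires reading the
whole interval, so there Theorem~\ref{thm:main} bounds the number of means and
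errors computed rather than the total arithmetic. We also leave open whether the
$O(n\log n)$ space can be made linear, and whether the lower bound extends to any
$p>1$.

\end{document}
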